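# Ritmo: A 5.45-Competitive Online Ordering of Coflows on a Big Switch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present Ritmo, a deterministic polynomial-time rule for ordering coflows that arrive online and reveal their flows on arrival. On a big switch, *every* work-conserving, preemptive rate allocation that respects Ritmo's ordering has weighted average coflow completion time within 3+√6+ε of the optimum, which is below 5.45 for small ε. Sincronia's main theorem gives a guarantee of this kind, with factor 4, when all coflows arrive at time 0. Its online version has ratio 12, and the framework behind that version cannot give a bound below 10 through a better offline algorithm.

Offline, a single fixed order achieves 2+√5+ε ≈ 4.24 with arbitrary arrival times, improving on 5. Unless P = NP, no deterministic polynomial-time rule that reorders only at integer times can guarantee less than 4 for all such allocations. If Ritmo may also set rates, its online ratio drops to e+ε ≈ 2.72, for all power means of the completion times at once. For the geometric mean, this constant is optimal in polynomial time unless P = NP.

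## 1. INTRODUCTION

A distributed computation often cannot proceed until a whole group of transfers has ended. A coflow [2] describes such a group to the network, which then tries to minimize the average coflow completion time (CCT).

Sincronia, due to Agarwal et al. [1], showed that a coordinator can pursue this goal without computing any rates. Its main theorem concerns coflows that all arrive at time 0. It produces an ordering under which every work-conserving, preemptive, order-preserving rate allocation is a 4-approximation.

Arrivals weaken this guarantee. The factor becomes 5 when arrival times are known in advance, and 12 when they are not [1, 6]. The online bound comes from a framework that turns an offline γ-approximation into an (8+γ)-competitive algorithm [6]. Recent work has lowered γ [7, 8], but γ cannot go below 2 unless P = NP [11]. Most of the loss therefore lies in the framework, which rounds a linear program (LP) to a batch of coflows and runs the batches one after another.

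This paper presents Ritmo, which uses the same LP but does not round it and forms no batches:

- Time is cut into short epochs of geometrically growing length.
- In each epoch, an LP gives each coflow a fractional share.
- Shares add up to a credit, and coflows are ordered by credit.
- The transport layer picks any rates that respect this order.

The analysis rests on one observation: a coflow that gets ahead of another must hold a large credit, and each port can supply only a limited amount of credit. This bounds the delay however often the order changes. Table 1 lists the resulting guarantees.

**Table 1: Deterministic polynomial-time ratios for weighted average CCT on a big switch, with flow sizes known on arrival. Factors of 1+ε are omitted.**

| Arrivals | Coordinator chooses | Earlier | This paper |
|---|---|---|---|
| online | order only | 12 [1, 6] | **3+√6 < 5.45** (Theorem 1) |
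| online | a matching per slot | 8+γ ≥ 10 [6, 7, 8] | **3+√6** (Claim 1) |
| online | rates | 8+γ ≥ 10 [6] | **e < 2.72** (Theorem 4) |
| known in advance | one fixed order | 5 [1, 5] | **2+√5 < 4.24** (Theorem 2) |
| all at time 0 | one fixed order | 4 [1, 5] | 4 is optimal unless P = NP (Theorem 3) |

The last row shows that the constant in Sincronia's theorem cannot be lowered as that theorem is stated. We improve the theorem by allowing online arrivals and by bounding tail objectives along with the average. With more control over the flows, we also go below 4. We do not improve the offline ratios of algorithms that dictate the entire schedule.

## 2. RITMO OVERVIEW

We fix notation (§2.1), and then state the problem and the known bounds (§2.2).

### 2.1 The Coflow Abstraction

A coflow $c$ is a nonempty set of flows with a weight $w_c>0$ and an arrival time $a_c\ge 0$, both rational. Each flow has a source, a destination and a positive integer size. An online algorithm learns all of this at time $a_c$. The completion time $\mathrm{CCT}_c$ is the time at which the last flow of $c$ ends. As in the theorems of [1], it is measured from time 0.

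### 2.2 Problem Statement and Prior Results

**Conceptual Model.** Unless stated otherwise, the network is a big switch whose ingress and egress ports have unit bandwidth. Each flow uses one port of each kind. A feasible schedule assigns time-varying rates to the flows that have arrived, with total rate at most 1 at each port. We write $d_c^p$ for the amount of data that coflow $c$ sends through port $p$. Since sizes are integers, every completion time is at least 1.

**Performance Objective.** Let $W=\sum_c w_c$. For a positive vector $x$ indexed by coflows, define

$$M_q(x)=\Big(\frac1W\sum_c w_cx_c^q\Big)^{1/q},\qquad \mathrm{Tail}_\beta(x)=\min_{\tau\ge0}\Big[\tau+\frac1{\beta W}\sum_c w_c(x_c-\tau)^+\Big].$$

The main objective is the weighted average $M_1$. The limits $M_0$ and $M_\infty$ are the weighted geometric mean and the maximum. $\mathrm{Tail}_\beta$ is the average over the slowest $\beta$ fraction of the weight. We call $M_q$ for $1\le q\le\infty$ and $\mathrm{Tail}_\beta$ for $0<\beta\le1$ the *standard objectives*.

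**Offline Bounds.** Ordering followed by greedy allocation gives factor 4, or 5 with arrival times [1, 5]. Setting rates explicitly gives $2+\varepsilon$ [9, 10]. In the *slotted model*, each unit time slot carries a matching of unit packets. The best published factors there are 2.77, or 3.17 with arrival times [8]. A factor of $2-\varepsilon$ is NP-hard [11].

**Online Bounds.** The polynomial-time framework of Khuller et al. [6] gives $8+\gamma$ deterministically and $4/\ln2+\gamma$ with randomization. Here $\gamma$ is the ratio of a suitable offline algorithm. Even $\gamma=2$ leaves these bounds at 10 and above 7.77.

## 3. RITMO DESIGN

We describe the ordering rule (§3.1) and its guarantees (§3.2). We then show what the same LP achieves when it is allowed to set rates (§3.3).

### 3.1 Coflow Ordering

Ritmo has two rational parameters, an accuracy $\varepsilon\in(0,1]$ and a clock speed $\lambda\ge1$. The main case is $\lambda=1$. Put $t_k=(1+\varepsilon)^k$ for $k\ge0$. Epoch $k$ is the time interval $[t_k/\lambda,\,t_{k+1}/\lambda)$. At its start, Ritmo finds an optimal solution $z^k$ of

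$$
\begin{aligned}
\max\quad&\sum_c w_cz_c &&&&[\mathrm{LP}_k]\\
\text{s.t.}\quad&\sum_c d_c^p z_c\le t_k&&\text{for every port }p,\\
&0\le z_c\le1&&\text{for every }c,\\
&z_c=0&&\text{if }\lambda a_c>t_k .
\end{aligned}
$$

This is the relaxation of Garg, Kumar and Pandit [12]. It involves only coflows that have already arrived. It uses their original sizes and keeps finished coflows, so the ordering needs no feedback from the transport layer.

**Algorithm 1** Pack-Accumulate-Sort

```
on arrival of coflow c:
    credit(c) ← 0;  append c to the order
at time t_k/λ, for k = 0, 1, 2, ...:
    z^k ← an optimal solution of LP_k                       ▷ Pack
    credit(c) ← credit(c) + (t_{k+1} − t_k)·z^k_c, all c    ▷ Accumulate
    order the arrived coflows by non-increasing credit      ▷ Sort
```

A work-conserving allocation ends by time $U=\max_c a_c+(\text{total size of all flows})$. Hence only $O(\varepsilon^{-1}\log(2\lambda U))$ LPs are solved.

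**An Example.** Take $\varepsilon=\lambda=1$ and two unit-weight coflows on one pair of ports. Coflow 1 has size 4 and arrives at time 0. Coflow 2 has size 2 and arrives at time 2. Table 2 shows that the newcomer takes the lead at once.

**Table 2: Execution of Algorithm 1.**

| $k$ | $t_k$ | $z^k$ | credits | order |
|---|---|---|---|---|
| 0 | 1 | (1/4, 0) | (1/4, 0) | 1 |
| 1 | 2 | (0, 1) | (1/4, 2) | 2, 1 |
| 2 | 4 | (1/2, 1) | (9/4, 6) | 2, 1 |

### 3.2 Any Order-Preserving Rate Allocation Suffices

**High-level idea.** A new arrival can change the LP solution completely, so successive solutions need not resemble each other. Credits change slowly. Moreover, if a coflow has received large shares, then so has every coflow ahead of it. The port constraints of the LPs limit how much data those coflows can carry.

**Formal statement of results.** The proofs appear in §§10–12.

**Definition 1.** *A feasible rate allocation is **order-preserving** for a possibly time-varying order if the following holds at all times. Whenever a flow of an arrived coflow $c$ is unfinished, at least one of its ports is fully used by $c$ and the coflows currently ahead of $c$.*

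This one condition covers work conservation, preemption and respect for priorities. It is the property used in the proof of Lemma 3 of [1], and Sincronia's greedy allocation satisfies it.

**Theorem 1.** *Let coflows arrive online at a big switch, and let CCT be their completion times under **any** allocation that is order-preserving for Algorithm 1. Let $C^*$ be the completion times of any feasible schedule, and put $H_c=\max(C_c^*,\lambda a_c)$. Then every standard objective $\Phi$ satisfies*

$$\Phi(\mathrm{CCT})\le(1+\varepsilon)\,\rho(\lambda)\,\Phi(H),\qquad\text{where }\ \rho(\lambda)=2+\frac1\lambda+\sqrt{4+\frac2\lambda}.$$

*For $\lambda=1$ we have $H=C^*$, so Ritmo is $(1+\varepsilon)(3+\sqrt6)$-competitive for all standard objectives at once.*

Note that $\rho(\lambda)\le4+3/(2\lambda)$. If all coflows arrive at time 0, then $H=C^*$ for every $\lambda$. Sincronia's factor 4 is thus the limit of Theorem 1 as $\lambda\to\infty$ and $\varepsilon\to0$.

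When the input is known in advance, the order never has to change.

**Theorem 2.** *On a big switch, each of the following fixed orders can be computed offline in deterministic time polynomial in the input size and $1/\varepsilon$. The guarantees hold for every order-preserving allocation.*

*(a) If all coflows arrive at time 0, an order within $4(1+\varepsilon)$ of optimal for all standard objectives at once.*

*(b) For arbitrary arrival times, an order within $(2+\sqrt5)(1+\varepsilon)$ of optimal for weighted average CCT.*

The constant 4 is the limit for guarantees of this type.

**Theorem 3.** *Let $\delta>0$. Consider a deterministic polynomial-time algorithm that orders coflows and may revise the order at integer times, after seeing what has been sent. Unless P = NP, it cannot guarantee average CCT within $4-\delta$ of optimal for every order-preserving allocation. This holds even for unit weights, unit flows and all arrivals at time 0.*

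### 3.3 Going Below 4

The *rate-controlled* version of Ritmo takes $\lambda=1$. During epoch $k$, it sends each unfinished flow $f$ of coflow $c$ at rate

$$z_c^k\,|f|/t_k ,$$

where $|f|$ is the original size of $f$. The constraints of $\mathrm{LP}_k$ make these rates feasible.

**Theorem 4.** *With online arrivals, rate-controlled Ritmo is $(1+\varepsilon)e$-competitive for all $M_q$ with $0\le q\le\infty$ and all $\mathrm{Tail}_\beta$ with $0<\beta\le1$, simultaneously.*

**Theorem 5.** *For every $\delta>0$, it is NP-hard to approximate the minimum of $M_0(\mathrm{CCT})$ within $e-\delta$, even with all arrivals at time 0 and full control of rates.*

So the simultaneous guarantee of Theorem 4 has the best constant possible in polynomial time, unless P = NP. We do not claim that $e$ is optimal for the average alone.

## 4. RITMO IN OTHER SETTINGS

The guarantees carry over to three other settings. The proofs are in §10.

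**Ritmo + time slots.** Suppose arrival times are integers. Throughout slot $[i,i+1)$, use the order that Algorithm 1 would hold just before time $i+1$. This order depends only on coflows that have arrived by time $i$, so it is available online.

**Claim 1.** *With integer arrival times, Theorem 1 holds for this slot-aligned order. In particular, for $\lambda=1$, greedily building a maximal matching in this order is $(1+\varepsilon)(3+\sqrt6)$-competitive in the slotted model.*

**Ritmo + finer priorities.** Theorem 4 does not need rate limiters if different parts of a flow may carry different priorities.

**Claim 2.** *On a big switch, the data can be cut online into polynomially many ordered pieces with the following property. Every allocation that is order-preserving for the pieces meets the guarantees of Theorem 4 with ratio $(1+\varepsilon)^2e$.*

**Ritmo + a congested core.** Consider any network in which each flow has a fixed path. Read "port" as "link", and let $d_c^p$ be the time that link $p$ needs to carry the data of $c$. Choose the time unit in advance so that $\max_p d_c^p\ge1$ for every coflow.

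**Claim 3.** *In such a network, Theorem 4 holds unchanged. If every path has at most $h$ links, Theorem 1 holds with $\rho(\lambda)$ replaced by*

$$\rho_h(\lambda)=h+\frac1\lambda+\sqrt{h\Big(h+\frac1\lambda\Big)}.$$

## 5. OPEN PROBLEMS

**The cost of arrivals.** For orderings of the kind covered by Theorem 3, the best polynomial-time ratio is at least 4 unless P = NP. Our upper bounds are $2+\sqrt5$ offline and $3+\sqrt6$ online. With rate control, the corresponding online range for the average is from 2 to $e$. None of these gaps is closed here.

**A combinatorial rule.** Sincronia's ordering is computed without an LP solver, whereas Ritmo solves one packing LP per epoch. A combinatorial rule with the same online guarantee would be useful. We have not evaluated Ritmo experimentally.

## 6. RELATED WORK

**Coflow scheduling.** Coflows were introduced in [2]. Giving the flows of a coflow rates proportional to their sizes, as in §3.3, comes from Varys [3]. The factors 4 and 5 appear in [1, 4, 5], and we reuse the two-port blocking argument of [1, 5]. The better offline factors in [7, 8, 9, 10] require the algorithm to choose the matchings or the rates.

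**Online algorithms.** Geometric epochs go back to Hall et al. [13], and their randomized form to Chakrabarti et al. [14]. The closest work to ours is [12, 6], which rounds the same LP at threshold 1/2 to select a batch. With unrestricted running time, smaller ratios are known for related problems [6, 15]. Our comparisons concern polynomial-time algorithms.

**Borrowed techniques.** Theorem 2(b) uses a random threshold with linear density, as Im et al. [16] do. We truncate that density to pay for arrival times. Smoothing an LP solution over time, as in Theorem 4, resembles the kernel method of Bansal et al. [17]. Handling many objectives through majorization follows Goel and Meyerson [18].

Our lower bounds combine a hardness theorem of Guruswami and Lee [20] with the known reduction from hypergraphs to concurrent open shop [11, 12]. The trees in §12 adapt the lower-bound idea for greedy edge coloring of Bar-Noy, Motwani and Naor [19].

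## 7. PROOF OUTLINE FOR THEOREM 1

Take $\lambda=1$, and let $z_c(s)$ be the share of coflow $c$ at time $s$. The quantity $K_c=\int_0^\infty(1-z_c(s))\,ds$ serves as a fractional completion time. The coflows that any schedule finishes by time $t_k$ form a feasible solution of $\mathrm{LP}_k$. It follows that $K$ is no worse than $(1+\varepsilon)C^*$ under every standard objective.

It remains to bound $\mathrm{CCT}_c$ in terms of $K_c$. Fix a horizon $T$, and price each unit of data at the credit its coflow earns during $[0,T]$. By the LP constraints, all the data at one port has total price at most $T^2/2$.

Until the last flow of $c$ ends, one of its two ports is busy with $c$ or with coflows ahead of $c$. At time $t$, the data being sent there has price at least $\min(t,T)-K_c$ per unit. The two ports therefore run out of such data, and the best choice of $T$ shows that they do so by time $(3+\sqrt6)K_c$.

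## 8. CONCLUSION

Ordering coflows by accumulated LP shares extends Sincronia's transport-independent guarantee on a big switch to online arrivals, with ratio $3+\sqrt6+\varepsilon$. Used as rates, the same shares give ratio $e+\varepsilon$. Both guarantees cover tail objectives as well as the average.

## 10. ONLINE APPROXIMATION ALGORITHM

This section proves Theorems 1 and 4 and Claims 1–3. We allow each flow to use up to $h$ ports, so that the same proofs give Claim 3. The big switch is the case $h=2$, and $\rho_2=\rho$.

Set $z_c(s)=z_c^k$ for $s\in[t_k,t_{k+1})$, and $z_c(s)=0$ for $s<1$. Define

$$B_c(s)=\int_0^s z_c(u)\,du,\qquad K_c=\int_0^\infty(1-z_c(u))\,du .$$

During epoch $k$, the credit of $c$ is $B_c(t_{k+1})$. The function $s-B_c(s)$ is nondecreasing and is at most $K_c$. Since $z_c(s)=0$ for $s<\lambda a_c$, we have $K_c\ge\lambda a_c$. The port constraints give

$$\sum_c d_c^p\,z_c(s)\le s\qquad\text{for every port } p \text{ and all } s\ge0. \tag{1}$$

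The first lemma compares the shares with an arbitrary feasible schedule.

**Lemma 1.** *Let $H$ be as in Theorem 1. For all $s\ge0$,*

$$\sum_c w_c(1-z_c(s))\le\sum_c w_c\,\mathbf 1[\,s<(1+\varepsilon)H_c\,].$$

Integrating over $s$ shows that every $K_c$ is finite. The second lemma bounds each completion time.

**Lemma 2.** *Suppose that at each time $t$ the arrived coflows are ordered by non-increasing $B_c(\tau_t)$, for some $\tau_t\ge\lambda t$. Then every order-preserving allocation satisfies $\mathrm{CCT}_c\le\rho_h(\lambda)K_c$ for every $c$.*

The third lemma is a standard majorization fact. We write $\ln^+x=\max(\ln x,0)$.

**Lemma 3.** *Let $x$ and $y$ be positive vectors.*

*(a) If $\sum_c w_c(x_c-\tau)^+\le\sum_c w_c(y_c-\tau)^+$ for all $\tau\ge0$, then $\Phi(x)\le\Phi(y)$ for every standard objective $\Phi$.*

*(b) If $\sum_c w_c\ln^+(x_c/\tau)\le\sum_c w_c\ln^+(y_c/\tau)$ for all $\tau>0$, then the same conclusion holds, and also $M_q(x)\le M_q(y)$ for $0\le q<1$.*

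**Proof of Theorem 1.** For $\tau\ge0$ we have $(K_c-\tau)^+\le\int_\tau^\infty(1-z_c(s))\,ds$. Integrating Lemma 1 over $[\tau,\infty)$ therefore gives

$$\sum_c w_c(K_c-\tau)^+\le\sum_c w_c\big((1+\varepsilon)H_c-\tau\big)^+ .$$

Standard objectives are monotone and positively homogeneous. By Lemma 3(a),

$$\Phi(K)\le(1+\varepsilon)\Phi(H). \tag{2}$$

Algorithm 1 meets the hypothesis of Lemma 2, with $\tau_t=t_{k+1}$ during epoch $k$ and $\tau_t=1$ before epoch 0. A coflow that arrives in the middle of an epoch has $B_c(\tau_t)=0$, so appending it keeps the order sorted. Hence $\Phi(\mathrm{CCT})\le\rho_h(\lambda)\Phi(K)$, and (2) completes the proof. ■

**Proof of Lemma 1.** For $s<1$ both sides equal $W$, because $H_c\ge1$.

Now let $s\in[t_k,t_{k+1})$, and put $S=\{c:H_c\le t_k\}$. The reference schedule finishes all of $S$ by time $t_k$, so $\sum_{c\in S}d_c^p\le t_k$ at every port. Also $\lambda a_c\le t_k$ for every $c\in S$. Thus the indicator vector of $S$ is feasible for $\mathrm{LP}_k$. Optimality of $z^k$ gives

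$$\sum_c w_c(1-z_c^k)\le\sum_{c\notin S}w_c .$$

Every $c\notin S$ satisfies $(1+\varepsilon)H_c>t_{k+1}>s$, which proves the lemma. ■

**Proof of Lemma 2.** Fix $c$, and write $K=K_c$ and $F=\mathrm{CCT}_c$. Let $P$ be the set of ports of a flow of $c$ that ends at time $F$, so $|P|\le h$. Fix $x>0$ and put $T=K+x$.

*Supply of credit.* Let $r_i(t)$ be the fraction of bandwidth that coflow $i$ uses at time $t$, summed over the ports in $P$. Then $\int_0^\infty r_i(t)\,dt\le\sum_{p\in P}d_i^p$. By (1),

$$\int_0^\infty\sum_i r_i(t)B_i(T)\,dt\;\le\;\sum_{p\in P}\int_0^T\sum_i d_i^pz_i(s)\,ds\;\le\;\frac{hT^2}{2}. \tag{3}$$

*Use of credit.* Let $K/\lambda\le t<F$. Since $K/\lambda\ge a_c$, the chosen flow has arrived and is unfinished at time $t$. Let $A_t$ consist of $c$ and the coflows ahead of $c$ at time $t$. By Definition 1,

$$\sum_{i\in A_t}r_i(t)\ge1 .$$

Put $s=\min(\lambda t,T)$, so that $s\le\tau_t$. For $i\in A_t$,

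$$s-B_i(s)\;\le\;\tau_t-B_i(\tau_t)\;\le\;\tau_t-B_c(\tau_t)\;\le\;K .$$

Hence $B_i(T)\ge B_i(s)\ge s-K=\min(\lambda t-K,\,x)\ge0$. It follows that

$$\sum_i r_i(t)B_i(T)\ge\min(\lambda t-K,\,x). \tag{4}$$

*Comparison.* Suppose first that $F\ge T/\lambda$. Integrating (4) and using (3),

$$x\Big(F-\frac K\lambda\Big)-\frac{x^2}{2\lambda}=\int_{K/\lambda}^F\min(\lambda t-K,\,x)\,dt\le\frac{hT^2}2 .$$

Therefore

$$F\le\frac K\lambda+\frac x{2\lambda}+\frac{h(K+x)^2}{2x}=\Big(h+\frac1\lambda\Big)K+\Big(h+\frac1\lambda\Big)\frac x2+\frac{hK^2}{2x}.$$

The right side is at least $T/\lambda$, because $h\ge1/\lambda$. So the bound also holds when $F<T/\lambda$. Choosing $x=K\sqrt{h/(h+1/\lambda)}$ gives $F\le\rho_h(\lambda)K$. ■

**Proof of Lemma 3.** (a) For $\mathrm{Tail}_\beta$ the claim follows from the definition. For $M_1$, take $\tau=0$. For $1<q<\infty$, integrate the hypothesis using

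$$u^q=q(q-1)\int_0^\infty\tau^{q-2}(u-\tau)^+\,d\tau .$$

Letting $q\to\infty$ gives the claim for $M_\infty$.

(b) For $\theta>0$,

$$(u-\theta)^+=\theta\ln^+(u/\theta)+\int_\theta^\infty\ln^+(u/\tau)\,d\tau .$$

So the hypothesis of (a) holds at every positive threshold, and at 0 by continuity. For $0<q<1$, use $u^q=q^2\int_0^\infty\tau^{q-1}\ln^+(u/\tau)\,d\tau$. For $q=0$, take $\tau$ smaller than every entry of $x$ and $y$. ■

We now turn to rate control.

**Proof of Theorem 4.** Here $\lambda=1$ and $H=C^*$. At a time $s\in[t_k,t_{k+1})$ before $\mathrm{CCT}_c$, the sent fraction of every flow of $c$ grows at rate $z_c(s)/t_k\ge z_c(s)/s$. Thus

$$\int_0^{\mathrm{CCT}_c}\frac{z_c(s)}s\,ds\le1 .$$

Since $K_c$ is finite, the same integral over $[0,\infty)$ diverges. So $\mathrm{CCT}_c$ is finite.

For $0<\tau<\mathrm{CCT}_c$ we obtain

$$\int_\tau^\infty\frac{1-z_c(s)}s\,ds\;\ge\;\int_\tau^{\mathrm{CCT}_c}\frac{1-z_c(s)}s\,ds\;\ge\;\ln\frac{\mathrm{CCT}_c}{\tau}-1 .$$

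The left side is never negative, so it is at least $\ln^+(\mathrm{CCT}_c/(e\tau))$ for every $\tau>0$. Divide Lemma 1 by $s$ and integrate over $[\tau,\infty)$. This yields

$$\sum_c w_c\ln^+\frac{\mathrm{CCT}_c}{e\,\tau}\le\sum_c w_c\ln^+\frac{(1+\varepsilon)C_c^*}{\tau}.$$

Now apply Lemma 3(b) with $x=\mathrm{CCT}/e$ and $y=(1+\varepsilon)C^*$. ■

The proof of Theorem 4 did not use $h$, and Theorem 1 was proved for general $h$. This establishes Claim 3.

**Proof of Claim 1.** The slot-aligned order at time $t$ is an order that Algorithm 1 holds at some time $t'\ge t$. It is therefore sorted by $B_c(\tau)$ for some $\tau\ge\lambda t'\ge\lambda t$, and Lemma 2 applies. A maximal matching built greedily in this order satisfies Definition 1. Every slotted schedule is feasible, so it may serve as the reference schedule. ■

**Proof of Claim 2.** We use the following form of the Birkhoff–von Neumann theorem [21]. A nonnegative rational matrix with row and column sums at most $L$ can be written, in polynomial time, as a sum of nonnegative matrices that are each supported on a matching and whose largest entries add up to at most $L$.

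At time $t_k$, take the data that rate-controlled Ritmo would send in epoch $k$. Its port-to-port matrix has row and column sums at most $t_{k+1}-t_k$. Cut this data into one piece for each matrix of the decomposition. Release the pieces at time $t_k$, and order them one after another behind all earlier pieces.

Suppose a piece has been released and all earlier pieces are done. By Definition 1, each unfinished port pair of its matching is then served at rate 1. The piece therefore ends within a further time equal to its largest entry. By induction, all pieces of epoch $k$ end by time $t_{k+1}$. Each completion time thus grows by a factor of at most $1+\varepsilon$ over that of rate-controlled Ritmo. ■

## 11. OFFLINE APPROXIMATION ALGORITHM

This section proves Theorem 2. Fix an order, and let $A(c)$ consist of $c$ and the coflows ahead of it. Let $u$ and $v$ be the ports of the last flow of $c$ to finish. Throughout $[a_c,\mathrm{CCT}_c)$, one of these ports is fully used by $A(c)$. As in [1, 5], this gives

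$$\mathrm{CCT}_c\le a_c+\sum_{i\in A(c)}(d_i^u+d_i^v). \tag{5}$$

**Proof of Theorem 2(a).** Once $t_k$ reaches the largest total port load, $z^k$ is the all-ones vector. The numbers $K_c$ can therefore be computed in polynomial time. Order the coflows by nondecreasing $K_c$.

Every $i\in A(c)$ has $B_i(2K_c)\ge2K_c-K_i\ge K_c$. Integrating (1) over $[0,2K_c]$ gives, at each port $p$,

$$K_c\sum_{i\in A(c)}d_i^p\le2K_c^2 .$$

By (5), $\mathrm{CCT}_c\le4K_c$. Now apply (2) with $H=C^*$. ■

**Proof of Theorem 2(b).** Let $\ell$ be the first index for which $t_\ell$ is at least every arrival time and every total port load. With the convention $y_c^{-1}=0$, solve

$$
\begin{aligned}
\min\quad&\sum_c w_cL_c,\qquad\text{where } L_c=\sum_{k=0}^{\ell}t_k\,(y_c^k-y_c^{k-1}),\\
\text{s.t.}\quad&0\le y_c^0\le\dots\le y_c^\ell=1\quad\text{for all }c,\\
&y_c^k=0\quad\text{if }t_k<a_c,\\
&\sum_c d_c^p\,y_c^k\le t_k\quad\text{for all }p,k.
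\end{aligned}
$$

Given a feasible schedule with completion times $C^*$, set $y_c^k=1$ if $C_c^*\le t_k$ or $k=\ell$, and $y_c^k=0$ otherwise. This solution is feasible and has $L_c\le(1+\varepsilon)C_c^*$. So an optimal solution $y$ satisfies

$$\sum_c w_cL_c\le(1+\varepsilon)\sum_c w_cC_c^* .$$

For $\theta\in(0,1]$, let $D_c(\theta)=\min\{t_k:y_c^k\ge\theta\}$. Then $D_c(\theta)\ge a_c$ and $\int_0^1D_c(\theta)\,d\theta=L_c$.

Order the coflows by nondecreasing $D_c(\theta)$. If $D_c(\theta)=t_k$, then every $i\in A(c)$ has $y_i^k\ge\theta$. So $A(c)$ has load at most $t_k/\theta$ at each port, and (5) gives

$$\mathrm{CCT}_c\le a_c+\frac{2D_c(\theta)}\theta. \tag{6}$$

Let $\alpha=2+\sqrt5$, and draw $\theta$ from $[1/\alpha,1]$ with density $\alpha\theta/2$. This is a probability density, since $\alpha-1/\alpha=4$. The expectation of the right side of (6) is

$$a_c+\alpha\int_{1/\alpha}^1D_c(\theta)\,d\theta\;\le\;\alpha\int_0^1D_c(\theta)\,d\theta=\alpha L_c ,$$

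where we used $D_c(\theta)\ge a_c$ on $(0,1/\alpha]$. Hence, for some $\theta$, the weighted sum of the bounds (6) is at most $\alpha\sum_c w_cL_c$.

Rounding $\theta$ up to the nearest of the numbers $y_c^k$ changes no $D_c(\theta)$ and does not increase (6). It therefore suffices to try the positive values $y_c^k$, and keep the one with the smallest weighted bound. ■

## 12. LOWER BOUNDS

Both lower bounds use the following result. A set of vertices is *independent* if it contains no hyperedge.

**Theorem 6 (Guruswami and Lee [20]).** *For all integers $Q,g\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following two cases for a $Qg$-uniform hypergraph with vertex set $V$.*

- *YES: $V$ has a $g$-coloring in which every hyperedge contains at least $Q-1$ vertices of each color.*
- *NO: every independent set has fewer than $\eta|V|$ vertices.*

Take $Q=g+1$, so that hyperedges have size $R=g(g+1)$. In the YES case, number the colors by non-increasing class size. We use two facts.

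**(Y1)** A hyperedge has at most $R-(g-i)g=(i+1)g$ vertices of colors $1,\dots,i$.

**(Y2)** For increasing $\psi$, the average of $\psi(\text{color})$ over $V$ is at most $\frac1g\sum_{i=1}^g\psi(i)$. This is Chebyshev's sum inequality.

In both reductions, each vertex becomes a unit-weight coflow that arrives at time 0. Each coflow has one unit flow on a private pair of ports, so that it is nonempty. The schedules constructed below send these private flows in the first slot.

**Proof of Theorem 5.** Create one pair of ports for each hyperedge, and give every member of the hyperedge a unit flow on that pair.

In the YES case, serve each pair in color order. By (Y1) and (Y2), the geometric mean of the completion times is at most $g\,((g+1)!)^{1/g}$.

In any schedule, the coflows that end before time $R$ form an independent set. All completion times are at least 1. So in the NO case the geometric mean is at least $R^{1-\eta}$.

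The ratio of these two bounds is

$$R^{-\eta}\,\frac{g+1}{((g+1)!)^{1/g}} .$$

By Stirling's formula, it exceeds $e-\delta$ if we first take $g$ large and then $\eta$ small. ■

For Theorem 3, we replace each port pair by trees on which a greedy allocation can lose a further factor of almost 2. Put $N=2gR$. A *word* for a hyperedge $S$ is a sequence $J_1,\dots,J_N$ of members of $S$ in which each member occurs exactly $2g$ times.

**Lemma 4.** *For every word $J$ there is a tree with at most $2^N$ nodes and with edge labels in $\{1,\dots,N\}$ such that:*

*(a) the edges at each node have distinct labels, and some edge has label $N$;*

*(b) for every $s<t$, each edge labeled $t$ shares a node with an edge labeled $s$;*

*(c) if edges labeled $t$ are assigned to coflow $J_t$, then each coflow has at most $g+1$ edges at each node.*

**Proof.** Say that step $t$ has type 0 if it is one of the first $g$ occurrences of $J_t$, and type 1 otherwise. We build rooted trees $X_t^0$ and $X_t^1$, starting from single nodes $X_0^0$ and $X_0^1$.

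Suppose step $t$ has type $b$. Obtain $X_t^b$ from $X_{t-1}^b$ by adding an edge labeled $t$ from its root to the root of a fresh copy of $X_{t-1}^{1-b}$. The root of $X_{t-1}^b$ remains the root. Set $X_t^{1-b}=X_{t-1}^{1-b}$. Each tree has at most $2^t$ nodes. Step $N$ has type 1, and we take the tree $X_N^1$.

By induction, the labels at the root of $X_t^b$ are exactly the type-$b$ steps up to $t$, each appearing once. So when an edge labeled $t$ is created, its two ends together carry every smaller label. This proves (b).

A root has at most $g$ edges of each coflow. Every other node is a copy of a former root. It gained one edge, with a larger label than those it already had, and it did not change again. This proves (a) and (c). ■

**Proof of Theorem 3.** For every hyperedge $S$ and every word $J$ for $S$, add the tree of Lemma 4 on fresh ports. Nodes at even depth are ingress ports, and the others are egress ports. An edge labeled $t$ is a unit flow of coflow $J_t$. Since $g$ is a constant, the instance has polynomial size.

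*A good schedule in the YES case.* In each tree, serve the members of $S$ one at a time in color order. Each member's edges form a forest of maximum degree at most $g+1$, which can be sent in $g+1$ slots. By (Y1) and (Y2), the optimal average CCT is at most

$$(g+1)\cdot\frac1g\sum_{i=1}^g(i+1)g=\frac{R(g+3)}2 .$$

*A bad order-preserving allocation.* Number the slots from 1. For each hyperedge $S$, we build a word $J^S$ as the algorithm runs. In slot $t\le N$, consider the members of $S$ that occur fewer than $2g$ times in $J_1^S,\dots,J_{t-1}^S$. Let $J_t^S$ be the first of them in the algorithm's current order.

Call the tree for $(S,J)$ *live* in slot $t\le N$ if $J$ and $J^S$ agree in their first $t$ entries. In a live tree, send the edges labeled $t$, which form a matching by (a). In every other tree, and in all trees after slot $N$, send a maximal matching built greedily in the current order.

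We check Definition 1 in a live tree. The tree was live in all earlier slots, so each waiting edge has a label $t'>t$. Its coflow $J_{t'}$ occurs fewer than $2g$ times in $J_1,\dots,J_{t-1}$. Hence $J_t$ either equals $J_{t'}$ or is ahead of it. By (b), the waiting edge shares a port with an edge labeled $t$, which is being sent. So the allocation is order-preserving.

The tree for $(S,J^S)$ stays live through slot $N$, and sends an edge in that slot. Thus every hyperedge has a member with completion time at least $N$. The coflows that end earlier form an independent set. In the NO case, the average CCT is therefore at least $(1-\eta)2gR$.

*Conclusion.* Choose $g$ large and $\eta$ small, so that

$$(4-\delta)\,\frac{R(g+3)}2<(1-\eta)\,2gR .$$

The algorithm and this allocation can be simulated together in polynomial time. If the algorithm guaranteed ratio $4-\delta$, the resulting average CCT would be at most the left side in the YES case. In the NO case it is at least the right side. This would distinguish the two cases of Theorem 6, so P = NP. ■
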